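\documentclass[prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}

\title{Forging Quantum Examples:\\ What Classical Verification of Quantum Learning Can Achieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical client can check the work of a server that learns from quantum examples. However, the known protocols need a promise on the data, and it has been unclear what can be verified without one. Here, we prove that without a promise the server's quantum data give no verifiable superpolynomial advantage, for any task. We construct a polynomial-time quantum algorithm that forges quantum examples from classical ones: given any efficient test that accepts the genuine quantum examples of every Boolean function together with its classical examples, the algorithm prepares a state that passes the test. Hence everything that can be verified without a promise can be computed in quantum polynomial time from classical examples. For agnostic learning the converse holds if learning with errors is hard. In addition, we determine what a promise has to provide in Fourier-based learning. If learning parity with noise is hard, a prover can certify all Fourier coefficients above $\tau$ exactly when it can predict the labels with error $\tau/2$, up to a factor arbitrarily close to one. The results apply to noisy and ideal examples alike.
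\end{abstract}

\maketitle

A quantum example \cite{BJ} replaces a labelled data point by a superposition of all labelled points. Through quantum Fourier sampling \cite{BV}, such examples reveal the heavy Fourier coefficients of any Boolean function in polynomial time, and so they solve agnostic parity learning. From classical examples this task is at least as hard as learning parity with noise (LPN), which is believed to resist quantum computers too. The advantage thus comes from the data and not only from the computer.

Interactive proofs for learning \cite{GRSY} allow one to ask whether a classical client can share in this advantage. Caro \textit{et al.} \cite{Caro} gave protocols in which a verifier with classical examples checks a prover with quantum ones. Ma, Su and Deng \cite{MSD} made such a protocol tolerate noise on the prover's device. These protocols need the promise that the target has a sparse Fourier spectrum. This is a serious restriction, since agnostic learning is meant for data about which nothing is promised. Moreover, at a constant noise rate the promise in Ref.~\cite{MSD} bounds the sparsity by a constant. It then bounds the degree over $\mathbb F_2$ as well \cite{BC}, and the client could learn the target alone by Gaussian elimination. A prover with membership queries needs no promise \cite{GRSY,Gur}, so one might hope to remove the promise for quantum examples too.

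The closest impossibility result is that of Ref.~\cite{Caro2}. It treats problems that contain the task of telling one known instance from many others, and it runs the honest prover on the known instance. For a general task there is no such instance, and a cheating prover has to \emph{learn} a surrogate that the verifier cannot tell from the true target. Classically, surrogates are built by boosting \cite{TTV}. When the test has access to the surrogate itself, each round of boosting calls the previous one many times and the cost grows exponentially. Dwork \textit{et al.} \cite{OI} gave evidence that this is unavoidable for tests that query the surrogate. Nonlinear iterations on quantum states meet a similar growth in the number of copies \cite{LO}.

In this paper, we remove this growth for tests that hold quantum examples of the surrogate. We prove that: (i) quantum examples can be forged in polynomial time against any efficient test that accepts all genuine examples and whose trusted data are random examples; (ii) every task that is verifiable without a promise is therefore solvable from classical examples by a quantum computer; (iii) assuming LPN, certifying the heavy Fourier coefficients is equivalent to predicting the labels, with a sharp threshold. Statements (i) and (ii) are unconditional.

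\textit{Notations and framework.}---
Inputs are uniform on $\X=\{0,1\}^n$. A \emph{target} is a function $\phi:\X\to[-1,1]$. A random example of $\phi$ is a pair $(x,y)$ with $y\in\{\pm1\}$ and $\E[y|x]=\phi(x)$. We write $\chi_s(x)=(-1)^{s\cdot x}$, $\hat\phi(s)=\E_x[\phi(x)\chi_s(x)]$ and $\err_\phi(h)=\Pr[h(x)\ne y]$. A Boolean target $g=1-2f$ has the quantum example
\begin{equation}
\ket{\psi_g}=2^{-n/2}\sum_{x\in\X}\ket{x,f(x)},
\end{equation}
with density matrix $\psi_g$. For a target $u$, the notation $G\sim u$ means that $G$ is a random Boolean function with independent values of mean $u(x)$. Random examples of $G\sim u$ are distributed as random examples of $u$ unless two inputs coincide.

A \emph{task} assigns a set of correct answers to each target. In $\alpha$-agnostic learning of a class $\mathcal H$, an answer is a polynomial-length description of a hypothesis $h$ that can be evaluated classically in polynomial time. It is correct if $\err_\phi(h)\le\alpha\min_{h'\in\mathcal H}\err_\phi(h')+\eps$. In proper learning the descriptions range over $\mathcal H$. Other tasks include minimizing other losses, property testing, and estimating any parameter of the target.

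In a \emph{proof system} $(V,P)$, an efficient verifier $V$ with random examples interacts with an efficient quantum prover $P$ with quantum examples. Then $V$ either rejects, or accepts and gives an answer. Any efficiently simulable noise is regarded as part of $P$. The system is \emph{sound} on $\phi$ if no efficient quantum prover, holding its own random examples of $\phi$, makes $V$ give an incorrect answer with probability above $\delta$. It is \emph{promise-free} with error $\delta$ if, on every Boolean target, it is sound and $V$ accepts $P$ with probability at least $1-\delta$. We allow any number of rounds, and even a quantum verifier and quantum messages. The soundness condition is weaker than that of Refs.~\cite{Caro,MSD}, which makes our impossibility results stronger. The various quantum examples for non-Boolean targets \cite{Caro} all reduce to $\psi_g$ on Boolean ones, so we need not choose among them.

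By \emph{LPN} we mean the following assumption. For each constant $\nu\in(0,\frac12)$, no polynomial-size quantum circuits with quantum advice distinguish random examples of $(1-2\nu)\chi_s$, with $s$ uniform, from uniformly labelled points with constant advantage for infinitely many $n$.

\textit{Forging quantum examples.}---
A $(q,m)$-\emph{test} is a quantum circuit $A$ that receives $q(n+1)$ qubits and $m$ labelled points, with $q,m\ge1$, and accepts or rejects. Its size $|A|$ counts wires and gates. We write $A(\xi,\phi)$ for its acceptance probability on the state $\xi$ and $m$ fresh random examples of $\phi$. One should think of $\xi$ as untrusted and of the random examples as trusted.

\begin{theorem}\label{T1}
Let $A$ be a $(q,m)$-test with $A(\psi_g^{\otimes q},g)\ge c$ for every Boolean $g$, and let $\eps\in(0,1)$. There is a quantum algorithm that takes $A$, $\eps$ and random examples of an arbitrary target $\phi$, runs in time $\poly(|A|,1/\eps)$, and outputs a mixed state $\xi$ with
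\begin{equation}
A(\xi,\phi)\ge c-\eps-\kappa,\qquad \kappa=2(q+m)2^{-n/2}.
\end{equation}
For Boolean targets, the same can be achieved with $\kappa=0$.
\end{theorem}

\begin{proof}
We explain the construction here; the complete proof is in Supplementary Materials Sec.~II. For a surrogate $u$, the examples of $G\sim u$ can be produced by a gate that rotates a qubit through the angle $\arccos u(x)$. The test accepts them when its classical examples also come from $u$. Suppose that it rejects them when the classical examples come from $\phi$. A hybrid argument then gives an observable $M_x$ whose mean is correlated with $u(x)-\phi(x)$, and this tells us how to improve $u$. But $M_x$ acts on a block of examples of $u$. If each example of the improved surrogate consumed such a block, the cost would be exponential in the number of rounds.

We therefore never measure the blocks. Round $t$ creates a single new block, by rotating through the \emph{operator-valued} angle $\arccos\tanh W_{t,x}$, where
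\begin{equation}
W_{t,x}=-\lambda\sum_{j<t}M_x^{(j)}
\end{equation}
and $M_x^{(j)}$ acts on block $j$. This is the multiplicative-weights rule \cite{FS} with a very small learning rate $\lambda$, applied coherently. The output is taken from the block of a uniformly random round $t\le T$.

The analysis has three steps. First, for fixed $x$ the operators $M^{(j)}_x$ commute, so the classical regret bound holds as an operator inequality. Second, the back-action of a rotation on the old blocks has a uniformly random sign. It changes the state of a few blocks only at order $\lambda^2$. As $\lambda T$ is held fixed, the total disturbance, of order $T\lambda^2$, can be made small. Third, after conditioning on measurements of a few old blocks, $W_{t,x}$ is nearly a number for most $x$. Each new block is therefore close to a mixture of ideal blocks, \emph{whatever the state of the old ones}. In particular, errors are not amplified from one round to the next.
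\end{proof}

Several ingredients have known counterparts. Copies of a state act as a program in Ref.~\cite{LMR}. Quadratic savings from weak measurements on many copies appear in shadow tomography \cite{AR,Sinha}. The conditioning argument is that of Brand\~ao and Harrow \cite{BH}, and our purification of the random function $G$ follows Zhandry \cite{Zhandry}. What is new is the closed loop, in which a program made of examples writes its own further examples at polynomial total cost. Note that $\xi$ is in general far from $\psi_g^{\otimes q}$. The theorem says that the test cannot tell.

\textit{Verification without promises.}---
A verifier and its honest prover together form a test. This leads to our main result.

\begin{theorem}\label{T2}
Suppose that a task has a promise-free proof system with error $\delta$, and let $\eps\in(0,1)$. Then a quantum algorithm that uses only random examples solves the task on every Boolean target with probability at least $1-2\delta-\eps$. Its running time is polynomial in $1/\eps$ and in the running time of the system. Up to a further loss of $\kappa$, the same can be achieved on all targets on which the system is sound.

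Conversely, assume that learning with errors (LWE) is hard for quantum circuits. Then every agnostic learning task that is solvable in quantum polynomial time from random examples has a promise-free proof system with a classical verifier.
\end{theorem}

\begin{proof}
The algorithm forges examples against the test formed by $(V,P)$, hands them to $P$, and simulates the protocol. By Theorem~\ref{T1} the verifier accepts, and by soundness its answer is correct. For the converse, the prover uses Mahadev's protocol \cite{Mahadev} to show that the learner rarely beats the proposed hypothesis. Details are in Supplementary Materials Sec.~III.
\end{proof}

Under LWE, Theorem~\ref{T2} characterizes the agnostic learning tasks that a classical client can delegate without a promise. They are exactly those for which the server needs no quantum data. Advantages of quantum computation can be passed on to the client, while advantages of quantum examples cannot.

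\begin{corollary}\label{C1}
Assume LPN. For all constants $\alpha\ge1$ and $\eps,\delta\in(0,\frac12)$, $\alpha$-agnostic parity learning has no promise-free proof system, proper or improper.
\end{corollary}

\begin{proof}
Choose $\nu>0$ with $\alpha\nu+\eps<\frac12$. Polynomially many LPN examples are within distance $o(1)$ of examples of $G\sim(1-2\nu)\chi_s$, and $\err_G(\chi_s)\le\nu+o(1)$ with high probability. With constant probability, Theorem~\ref{T2} then gives a hypothesis of error at most $\alpha\nu+\eps+o(1)$. Checking it on fresh examples distinguishes LPN from uniform labels.
\end{proof}

This corollary can also be approached by the method of Ref.~\cite{Caro2}, with uniform labels as the known instance. Combined with the reduction from refutation to learning \cite{Vadhan,KL}, that method leads to improper agnostic learners. Theorem~\ref{T2} needs no known instance and no structure in the task, and it returns the verifier's own answer.

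\textit{Verification with promises.}---
Since some promise is needed, we now ask which one. A $\tau$-\emph{verifier} is an efficient verifier that rejects or outputs a list $L\subseteq\X$, with the following guarantee. For every Boolean $g$ and every prover, with probability at least $\frac23$ it rejects or $L$ contains all $s$ with $|\hat g(s)|\ge\tau$. The Parseval check of Refs.~\cite{Caro,MSD} has this property; for Boolean targets their promise is needed only for the honest prover to be accepted.

We allow the prover's data to be an arbitrary state $\sigma$, for instance a collection of noisy examples. A \emph{predictor} is a circuit that takes $x$ and fresh copies of $\sigma$ and guesses the label.

\begin{theorem}\label{T3}
Let $\tau,\eps,\delta\in(0,1)$.
\begin{itemize}
\item \textbf{Prediction suffices:} There is a classical three-message $\tau$-verifier that uses $O(\log(2/\delta)/(\eps^2\tau))$ random examples and whose guarantee fails with probability at most $\delta$ on every target $\phi$. With probability at least $1-\delta$, it accepts an efficient prover that can query any Boolean $h$ with $\err_\phi(h)\le(1-\eps)\tau/2$.
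\item \textbf{Prediction is necessary:} Assume LPN, let $\eps$ be constant and let $\tau\ge1/\poly(n)$. For every $\tau$-verifier and every efficient quantum prover $P$, there is an efficient learner with the following property for all large $n$. If $P(\sigma)$ is accepted on a target $\phi$ with probability at least $\frac23$, then from copies of $\sigma$ and random examples of $\phi$ the learner finds, with probability at least $\frac23$, a predictor of error at most $(1+\eps)\tau/2$.
\end{itemize}
\end{theorem}

\begin{proof}
We outline both parts and prove them in Supplementary Materials Sec.~IV. In the protocol, the prover lists the heavy coefficients of $h$. As in Refs.~\cite{GRSY,Gur}, the verifier then hides each of its examples among random queries, here an affine subspace. It checks that the returned table has no unlisted heavy coefficient. If a coefficient of size $\tau$ was omitted, any such table is wrong on about a $\tau/2$ fraction of the subspace or more.

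For the converse, we boost against the verifier, as in proofs of the hard-core lemma \cite{Imp,TTV}. This gives either a good predictor, or a surrogate $u$ on which the prover is accepted although more than a $\tau$ fraction of the labels are coin flips. In the second case we replace the coin flips by LPN labels. This plants a coefficient above $\tau$, and the verifier's reaction breaks LPN.
\end{proof}

Consequently, under LPN, the spectra of a class of functions can be certified at every constant threshold if and only if the prover can learn to predict the class to every constant accuracy. The right promise is thus learnability from the prover's data, and sparsity is one way of ensuring it. For example, the noisy prover of Ref.~\cite{MSD}, given some random examples, can take $h$ to be the sign of the Fourier expansion that it recovers. Its cost to the verifier then falls from $\tilde O(\tau^{-6})$ to $O(\tau^{-1})$ further examples, and the target need only be close to sparse. Likewise, the claim that every parity has error above $a$ concerns the threshold $\tau=1-2a$. The prediction error needed to certify it is $\frac12-a$.

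\textit{Discussion.}---
Ref.~\cite{MSD} asks whether the exponential advantages of quantum memory survive delegation. For promise-free tasks, Theorem~\ref{T2} shows that storing and jointly measuring genuine examples brings no verifiable superpolynomial advantage, because classical examples suffice. The obstacle is not noise, and better hardware will not remove it. Under LPN, the theorem also separates two resources that are interchangeable for finding heavy Fourier coefficients. Membership queries let a prover certify them for every function \cite{GRSY}, and quantum examples do not.

Our results leave room for polynomial advantages, since the forger's running time is a polynomial of high degree. The forger also needs a fault-tolerant computer, so we do not exclude protocols that are sound only against noisy cheaters. It would be interesting to learn whether such protocols exist, and how little trusted quantum data a verifier needs in order to detect a forgery.

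\begin{thebibliography}{99}
\bibitem{BJ} N. H. Bshouty and J. C. Jackson, Learning DNF over the uniform distribution using a quantum example oracle, SIAM J. Comput. \textbf{28}, 1136 (1998).
\bibitem{BV} E. Bernstein and U. Vazirani, Quantum complexity theory, SIAM J. Comput. \textbf{26}, 1411 (1997).
\bibitem{GRSY} S. Goldwasser, G. N. Rothblum, J. Shafer, and A. Yehudayoff, Interactive proofs for verifying machine learning, in \textit{ITCS} (2021).
\bibitem{Caro} M. C. Caro, M. Hinsche, M. Ioannou, A. Nietner, and R. Sweke, Classical verification of quantum learning, in \textit{ITCS} (2024), arXiv:2306.04843.
\bibitem{MSD} Y. Ma, J. Su, and D.-L. Deng, Classical verification of quantum learning advantages with noises, arXiv:2411.09210.
\bibitem{BC} A. Bernasconi and B. Codenotti, Spectral analysis of Boolean functions as a graph eigenvalue problem, IEEE Trans. Comput. \textbf{48}, 345 (1999).
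\bibitem{Gur} T. Gur, M. M. Jahanara, M. M. Khodabandeh, N. Rajgopal, B. Salamatian, and I. Shinkar, On the power of interactive proofs for learning, in \textit{STOC} (2024), arXiv:2404.08158.
\bibitem{Caro2} M. C. Caro, J. Eisert, M. Hinsche, M. Ioannou, A. Nietner, and R. Sweke, Interactive proofs for verifying (quantum) learning and testing, arXiv:2410.23969.
\bibitem{TTV} L. Trevisan, M. Tulsiani, and S. Vadhan, Regularity, boosting, and efficiently simulating every high-entropy distribution, in \textit{CCC} (2009).
\bibitem{OI} C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona, Outcome indistinguishability, in \textit{STOC} (2021).
\bibitem{LO} S. K. Leyton and T. J. Osborne, A quantum algorithm to solve nonlinear differential equations, arXiv:0812.4423.
\bibitem{FS} Y. Freund and R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, J. Comput. Syst. Sci. \textbf{55}, 119 (1997).
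\bibitem{LMR} S. Lloyd, M. Mohseni, and P. Rebentrost, Quantum principal component analysis, Nat. Phys. \textbf{10}, 631 (2014).
\bibitem{AR} S. Aaronson and G. N. Rothblum, Gentle measurement of quantum states and differential privacy, in \textit{STOC} (2019).
\bibitem{Sinha} P. Sinha, Dimension independent and computationally efficient shadow tomography, in \textit{STOC} (2025).
\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, Product-state approximations to quantum ground states, in \textit{STOC} (2013).
\bibitem{Zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, in \textit{CRYPTO} (2019).
\bibitem{Mahadev} U. Mahadev, Classical verification of quantum computations, in \textit{FOCS} (2018).
\bibitem{Vadhan} S. Vadhan, On learning vs.\ refutation, in \textit{COLT} (2017).
\bibitem{KL} P. K. Kothari and R. Livni, Improper learning by refuting, in \textit{ITCS} (2018).
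\bibitem{Imp} R. Impagliazzo, Hard-core distributions for somewhat hard problems, in \textit{FOCS} (1995).
\bibitem{Wilde} M. M. Wilde, \textit{Quantum Information Theory}, 2nd ed. (Cambridge University Press, 2017).
\bibitem{GL} O. Goldreich and L. A. Levin, A hard-core predicate for all one-way functions, in \textit{STOC} (1989); R. O'Donnell, \textit{Analysis of Boolean Functions} (Cambridge University Press, 2014), Sec.~3.5.
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{1}

\begin{center}
\textbf{\large Supplementary Materials for: Forging Quantum Examples}
\end{center}

These Supplementary Materials contain the complete proofs of the three theorems. Trace distance means $\frac12\|\rho-\rho'\|_1$, and $\|\cdot\|$ is the operator or Euclidean norm. We use four standard facts \cite{Wilde}. Mutual information obeys the chain rule. The mutual information between $N$ qubits and a classical variable is at most $N$ bits. Pinsker's inequality gives $\|\rho_{AB}-\rho_A\otimes\rho_B\|_1\le\sqrt{2I(A;B)}$. For a projector $\Pi$, the gentle measurement lemma gives $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{1-\tr\Pi\rho}$.

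\section{Lemmas}

The first two lemmas are classical and standard. The third converts simple states into quantum examples. The fourth shows that a sum of many observables is nearly classical after some conditioning.

\begin{lemma}\label{Lpot}
For $a\in[-1,1]$ let $F_a(w)=\ln\cosh w-aw$. Then $F_a(0)=0$, $F_a\ge-\ln2$, and for $|d|\le1$,
\begin{equation}
F_a(w-\lambda d)\le F_a(w)-\lambda d\,(\tanh w-a)+\lambda^2/2.
\end{equation}
\end{lemma}

\begin{proof}
Use $\cosh w\ge e^{|w|}/2$, $F_a'(w)=\tanh w-a$ and $F_a''\le1$.
\end{proof}

\begin{lemma}\label{Lhyb}
Let $B$ be a randomized procedure that accepts or rejects $m$ labelled points, and let $B(u)$ be its acceptance probability on random examples of $u$. For targets $u,\phi$ and a point $x$, define the \emph{hybrid experiment} as follows. Choose $i\in[m]$ and $y\in\{\pm1\}$ uniformly. Run $B$ on $i-1$ examples of $u$, then $(x,y)$, then $m-i$ examples of $\phi$. Output $y$ if $B$ accepts, and $-y$ otherwise. If $d_u(x)$ is the mean output, then
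\begin{equation}
\E_x\big[(u(x)-\phi(x))\,d_u(x)\big]=\frac2m\big(B(u)-B(\phi)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $p_i(x,y)$ be the acceptance probability given $i,x,y$. Then $d_u(x)=\E_i[p_i(x,1)-p_i(x,-1)]$. Let $H_i$ be the acceptance probability when the first $i$ examples come from $u$ and the others from $\phi$. Then $H_i-H_{i-1}=\frac12\E_x[(u(x)-\phi(x))(p_i(x,1)-p_i(x,-1))]$. Sum over $i$.
\end{proof}

For a target $u$, put $\vartheta(x)=\arccos u(x)$ and define the \emph{angle state}
\begin{equation}
\ket{a_u}=2^{-(n+1)/2}\sum_{x\in\X,\;b\in\{0,1\}}\ket{x,b}\ket{v_{x,b}},\qquad
\ket{v_{x,b}}=e^{-ib\vartheta(x)Y}\ket0,
\end{equation}
where $Y$ is the Pauli matrix. We call the last qubit the flag. Note that $\langle0|v_{x,0}\rangle=1$ and $\langle0|v_{x,1}\rangle=u(x)$.

\begin{lemma}\label{Langle}
(a) Measuring $x$ in $\ket{a_u}$, together with the Pauli $X$ observable on the qubit $b$, gives a random example of $u$.

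(b) There is a circuit $\Lambda$ of size $\poly(q,n)$ such that every test $A$ as in Theorem~\ref{T1} satisfies $A(\Lambda(a_u^{\otimes q}),u)\ge c-\kappa$ for every target $u$.
\end{lemma}

\begin{proof}
(a) The outcome $x$ is uniform and leaves the state $(\ket0\ket0+\ket1\ket{v_{x,1}})/\sqrt2$. In this state $X$ has mean $\langle0|v_{x,1}\rangle=u(x)$.

(b) We may assume $\kappa<1$. Let $\omega_u=\E_{G\sim u}\,\psi_G^{\otimes q}$. We first approximate $\omega_u$, and then show that the test accepts it.

Write $z=(x,b)$ and $G(z)=G(x)^b$. A Hadamard gate on the label turns $\ket{\psi_G}$ into $2^{-(n+1)/2}\sum_zG(z)\ket z$. In this basis $\omega_u$ has the entries $2^{-(n+1)q}\,\E\prod_iG(z_i)G(z'_i)$, indexed by $q$-tuples $\mathbf z,\mathbf z'$. Let $\Pi$ project on the tuples with distinct entries, and let $p\le q^22^{-n-2}$ be the probability that a uniform tuple has a repeated entry.

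The circuit $\Lambda$ acts on registers $z_1,\dots,z_q$ with flags $e_1,\dots,e_q$. It measures $\Pi$ and outputs a fixed state if an entry is repeated. Otherwise it reversibly writes the set $S=\{z_i:e_i=1\}$, in sorted order, to a new register, and erases the flags using $e_i=[z_i\in S]$. It then discards $S$ and applies a Hadamard gate to each $b_i$.

Identify $S$ with its indicator vector. For a tuple $\mathbf z$ with distinct entries, the discarded register is in the product state $\ket{S_{\mathbf z}}$ that has $\ket{v_z}$ at each position $z\in\mathbf z$ and $\ket0$ elsewhere. With $\triangle$ the symmetric difference,
\begin{equation}
\langle S_{\mathbf z'}|S_{\mathbf z}\rangle=\prod_{z\in\mathbf z\triangle\mathbf z'}\langle0|v_z\rangle=\prod_{z\in\mathbf z\triangle\mathbf z'}\E\,G(z)=\E\prod_iG(z_i)G(z'_i).
\end{equation}
So, in the above basis, the output is $\Pi\omega_u\Pi$ plus a positive operator of trace $p$. By gentle measurement, its trace distance from $\omega_u$ is at most $\sqrt p+p/2\le q2^{-n/2}$.

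Next, draw $G\sim u$ and, independently, examples $(x_i,y_i)_{i\le m}$ of $u$. Except with probability $m^22^{-n-1}$, the $x_i$ are distinct. In that case let $G'$ be $G$ with its value at each $x_i$ replaced by $y_i$. Given the $x_i$, we have $G'\sim u$ and $y_i=G'(x_i)$. Also $\langle\psi_G|\psi_{G'}\rangle\ge1-m2^{-n}$, so $\psi_G^{\otimes q}$ and $\psi_{G'}^{\otimes q}$ are within trace distance $\sqrt{2qm2^{-n}}$. Averaging the hypothesis on $A$ over $G'$ gives
\begin{equation}
A(\omega_u,u)\ge c-m^22^{-n-1}-\sqrt{2qm2^{-n}}\ge c-(q+2m)2^{-n/2}.
\end{equation}
The two errors add up to at most $\kappa$.
\end{proof}

\begin{lemma}[after Ref.~\cite{BH}]\label{Lpin}
Let $\rho$ be a state of at most $T$ blocks of $N$ qubits each. Let $\{M_x\}_{x\in\X}$ be $\pm1$-valued observables on one block, and let $k\ge1$ be an integer. There are a set $J$ of at most $k$ blocks and a measurement on $J$ with the following property. If $r$ is the outcome and $\rho^r$ is the conditional state of the other blocks, then
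\begin{equation}
\E_{r}\E_x\,\mathrm{Var}_{\rho^r}\Big(\sum_{j\notin J}M_x^{(j)}\Big)\le T+T^2\sqrt{2N/k}.
\end{equation}
\end{lemma}

\begin{proof}
If there are at most $k$ blocks, let $J$ contain them all. Otherwise choose distinct blocks $j_0,\dots,j_k$ and independent points $x_1,\dots,x_k$ uniformly. For $1\le a\le k$, measure $M_{x_a}$ on block $j_a$, with outcome $r_a$. Let $Q$ denote block $j_0$. For every choice of blocks and points,
\begin{equation}
\sum_{a=1}^kI(Q;r_a\,|\,r_{<a})=I(Q;r_1\dots r_k)\le N.
\end{equation}
Hence there is an $a$ whose term has average at most $N/k$. Condition on $r_{<a}$ and apply Pinsker's inequality to the observable $M_{x_a}^{(j_0)}r_a$, which has norm one. By Jensen's inequality, the conditional covariance of $M_{x_a}^{(j_0)}$ and $M_{x_a}^{(j_a)}$ has average absolute value at most $\sqrt{2N/k}$.

Fix $j_1,\dots,j_{a-1}$ and $x_1,\dots,x_{a-1}$ so that this bound still holds. Put $J=\{j_1,\dots,j_{a-1}\}$ and $r=r_{<a}$. Now $(j_0,j_a)$ is a uniform pair of distinct blocks outside $J$, and $x_a$ is uniform. Expand the variance. The diagonal terms contribute at most $T$, and the others at most $T^2\sqrt{2N/k}$.
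\end{proof}

\section{Proof of Theorem 1}

Let $A'$ be the test $A$ preceded by $\Lambda$. By Lemma~\ref{Langle}, $A'(a_u^{\otimes q},u)\ge c-\kappa$ for every target $u$.

\textit{Blocks.} Put $\ell=q+m$. A block consists of $\ell$ angle registers, $m$ random examples of $\phi$, a uniform index $i\in[m]$, a uniform sign $y$, and ancillas in the state $\ket0$. Let $N$ be its number of qubits. Let $\beta_u$ be its state when every angle register holds $\ket{a_u}$.

A block contains all that is needed for the hybrid experiment of Lemma~\ref{Lhyb} at a given point $x$. The procedure $B$ is $A'$ applied to the first $q$ angle registers. The other $m$ angle registers supply the examples of $u$, by Lemma~\ref{Langle}(a). Deferring all measurements gives a unitary $C_x$ on the block that writes the output on one qubit. Let $M_x=C_x^\dagger ZC_x$, with $Z$ acting on that qubit. The observable $M_x$ is $\pm1$-valued and does not depend on $u$. Both $N$ and the circuit size of $\sum_x\ket x\bra x\otimes C_x$ are $\poly(|A|)$. With $d_u(x)=\tr(M_x\beta_u)$, Lemma~\ref{Lhyb} gives
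\begin{equation}\label{grad}
\E_x\big[(u(x)-\phi(x))\,d_u(x)\big]\ge\frac2m\big(c-\kappa-A'(a_u^{\otimes q},\phi)\big)\qquad\text{for every target }u.
\end{equation}

\textit{The algorithm.} Set
\begin{equation}\label{par}
\Gamma=\lceil2m/\eps\rceil,\qquad k=2N(9\ell\Gamma^2)^4,\qquad T=(31\ell k^2\Gamma^2)^2,\qquad\lambda=\Gamma/T.
\end{equation}
Let $\Theta(w)=\arccos\tanh w$. Since $\Theta'(w)=-1/\cosh w$, both $\Theta$ and $\tanh$ are $1$-Lipschitz. Define
\begin{equation}
W_{t,x}=-\lambda\sum_{j<t}M_x^{(j)},\qquad
U_t=\sum_{x,b}\ket{x,b}\bra{x,b}\otimes\exp\big(-ib\,Y\otimes\Theta(W_{t,x})\big).
\end{equation}
The gate $U_t$ acts on one angle register, with $Y$ on its flag, and on blocks $1,\dots,t-1$. The forger proceeds as follows.
\begin{enumerate}
\item Choose $t^*\in[T]$ uniformly.
\item For $t=1,\dots,t^*$, run round $t$. Create block $t$ with fresh classical data and with each angle register in the state $\ket{\mathrm{in}}=\ket+^{\otimes(n+1)}\ket0$. Then apply $U_t$ to each of its $\ell$ angle registers in turn.
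\item Apply $\Lambda$ to the first $q$ angle registers of block $t^*$ and output the result.
\end{enumerate}

For $t\le T$, let $\rho_t$ be the state of the blocks after $t$ rounds. Let $p_t$ be the probability that $A$, with fresh examples of $\phi$, accepts the output when $t^*=t$. We must bound the average of $p_t$ from below. To do so we study the Hermitian operators
\begin{equation}
O_t=\E_x\big[(\tanh W_{t,x}-\phi(x))\,M_x^{(t)}\big],\qquad\|O_t\|\le2.
\end{equation}

\textit{Step 1: the regret bound.} Fix $x$. The operators $M_x^{(1)},\dots,M_x^{(T)}$ act on different blocks and so have a joint eigenbasis. On each eigenvector, sum Lemma~\ref{Lpot} over $t$ with $a=\phi(x)$. This gives $\lambda\sum_t(\tanh W_{t,x}-\phi(x))M_x^{(t)}\preceq\ln2+\lambda^2T/2$. Averaging over $x$, we obtain
\begin{equation}\label{step1}
\frac1T\sum_{t=1}^T\tr(O_t\rho_T)\le\frac1\Gamma+\frac\lambda2.
\end{equation}

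\textit{Step 2: later rounds disturb $O_t$ very little.} Let $O$ be an operator on a set $J$ of blocks, all older than block $t'$. We claim that one application of $U_{t'}$ changes the expectation of $O$ by at most $2|J|^2\lambda^2\|O\|$, in any state.

Just before the gate, its angle register is in the pure state $\ket{\mathrm{in}}$. The gate is block diagonal with respect to $x$, $b$ and the eigenvalue $\pm1$ of $Y$, and in $\ket{\mathrm{in}}$ these three variables are independent and uniform. So the gate replaces $O$ by $\E_{x,b,\pm}\,e^{\pm ibK_x}Oe^{\mp ibK_x}$, where $K_x=\Theta(W_{t',x})$. Define $K'_x$ in the same way, but with the terms $j\in J$ deleted from $W_{t',x}$. Then $K'_x$ commutes with both $K_x$ and $O$, and $\Delta=b(K_x-K'_x)$ has norm at most $|J|\lambda$. Therefore
\begin{equation}
\E_\pm\,e^{\pm ibK_x}Oe^{\mp ibK_x}=\E_\pm\,e^{\pm i\Delta}Oe^{\mp i\Delta}=\cos\Delta\;O\cos\Delta+\sin\Delta\;O\sin\Delta.
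\end{equation}
This differs from $O$ by at most $(2\|1-\cos\Delta\|+\|\sin\Delta\|^2)\|O\|\le2\|\Delta\|^2\|O\|$, which proves the claim.

The operator $O_t$ acts on many blocks, so we approximate it by sampling. For independent uniform indices $\mathbf j=(j_1,\dots,j_k)\in[T]^k$, let
\begin{equation}
W^{\mathbf j}_x=-\frac\Gamma k\sum_{a:\,j_a<t}M_x^{(j_a)},
\end{equation}
and let $O_t^{\mathbf j}$ be $O_t$ with $W^{\mathbf j}_x$ in place of $W_{t,x}$. On each joint eigenvector of the $M_x^{(j)}$, the random number $W_x^{\mathbf j}$ has mean $W_{t,x}$ and variance at most $\Gamma^2/k$. Hence $\|O_t-\E_{\mathbf j}O_t^{\mathbf j}\|\le\Gamma/\sqrt k$. Each $O^{\mathbf j}_t$ has norm at most $2$ and acts on at most $k+1$ of the first $t$ blocks. At most $\ell T$ gates follow round $t$, and $T\lambda^2=\Gamma\lambda$. The claim therefore yields
\begin{equation}\label{step2}
|\tr(O_t\rho_T)-\tr(O_t\rho_t)|\le\frac{2\Gamma}{\sqrt k}+4\ell(k+1)^2\Gamma\lambda.
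\end{equation}

\textit{Step 3: each new block is close to a mixture of ideal blocks.} Fix $t$ and apply Lemma~\ref{Lpin} to $\rho_{t-1}$, obtaining $J$, $r$ and $\rho^r$. The measurement is used only in the analysis. Let $W'_x$ be $W_{t,x}$ with the terms $j\in J$ deleted, and define
\begin{equation}
w_r(x)=\tr(W'_x\rho^r),\qquad u_r(x)=\tanh w_r(x),\qquad v_r^2=\E_x\tr\big[(W'_x-w_r(x))^2\rho^r\big].
\end{equation}
By Lemma~\ref{Lpin} and Jensen's inequality, $\E_rv_r\le v:=\sqrt{\Gamma\lambda}+\Gamma(2N/k)^{1/4}$.

Let $U'$ and $O'$ be $U_t$ and $O_t$ with $W'_x$ in place of $W_{t,x}$. Then $\|U'-U_t\|\le k\lambda$ and $\|O'-O_t\|\le k\lambda$. Running round $t$ with $U'$ thus changes the state by at most $\ell k\lambda$ in trace distance. Since $U'$ does not act on $J$, the resulting state outside $J$ is the average over $r$ of the states obtained by running this round on $\rho^r$.

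Let $U^r$ be the gate with the number $w_r(x)$ in place of $W'_x$. It maps $\ket{\mathrm{in}}$ to $\ket{a_{u_r}}$ and does not act on the old blocks. For a purification $\ket{\rho^r}$,
\begin{equation}\label{onegate}
\big\|(U'-U^r)\ket{\mathrm{in}}\ket{\rho^r}\big\|^2\le\E_x\tr\big[(\Theta(W'_x)-\Theta(w_r(x)))^2\rho^r\big]\le v_r^2.
\end{equation}
With subscripts naming the angle register,
\begin{equation}
U'_\ell\cdots U'_1-U^r_\ell\cdots U^r_1=\sum_{i=1}^\ell U'_\ell\cdots U'_{i+1}\,(U'_i-U_i^r)\,U^r_{i-1}\cdots U^r_1.
\end{equation}
The gates to the right of $U'_i-U^r_i$ touch neither register $i$ nor the old blocks. By Eq.~\eqref{onegate}, each term therefore has norm at most $v_r$ on the initial state. It follows that the marginal of $\rho_t$ outside $J$ is within trace distance
\begin{equation}
\gamma:=\ell(k\lambda+v)\qquad\text{of}\qquad\bar\rho=\E_r\big[\rho^r\otimes\beta_{u_r}\big].
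\end{equation}

This has two consequences. First, $p_t\ge\E_rA'(a_{u_r}^{\otimes q},\phi)-\gamma$. Second, $\tr(O_t\rho_t)\ge\tr(O'\bar\rho)-k\lambda-4\gamma$, because $O'$ has norm at most $2$ and does not act on $J$. Moreover, $\E_x|\tr(\rho^r\tanh W'_x)-u_r(x)|\le v_r$, so
\begin{equation}
\tr(O'\bar\rho)=\E_r\E_x\big[(\tr(\rho^r\tanh W'_x)-\phi(x))\,d_{u_r}(x)\big]\ge\E_r\E_x\big[(u_r(x)-\phi(x))\,d_{u_r}(x)\big]-v.
\end{equation}
Applying Eq.~\eqref{grad} to each $u_r$, we conclude that
\begin{equation}\label{step3}
\tr(O_t\rho_t)\ge\frac2m(c-\kappa-p_t-\gamma)-v-k\lambda-4\gamma\ge\frac2m(c-\kappa-p_t)-7\gamma.
\end{equation}

\textit{Acceptance probability.} Let $\bar p=\frac1T\sum_tp_t$. Equations~\eqref{step1}, \eqref{step2} and \eqref{step3} give
\begin{equation}
\frac2m(c-\kappa-\bar p)\le\frac1\Gamma
+\Big[\frac{2\Gamma}{\sqrt k}+7\ell\Gamma\Big(\frac{2N}k\Big)^{1/4}\Big]
+\Big[\frac\lambda2+4\ell(k+1)^2\Gamma\lambda+7\ell k\lambda+7\ell\sqrt{\Gamma\lambda}\Big].
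\end{equation}
By Eq.~\eqref{par}, the first bracket is at most $9\ell\Gamma(2N/k)^{1/4}=1/\Gamma$. Since $\lambda\le\Gamma\lambda\le1$, the second is at most $31\ell k^2\sqrt{\Gamma\lambda}=1/\Gamma$. Hence $\bar p\ge c-\kappa-3m/(2\Gamma)\ge c-\kappa-3\eps/4$.

\textit{Time complexity.} To apply $U_t$, run $C_x$ on every older block, controlled on $x$, and add up the output signs. Compute $\Theta$ of the resulting value of $W_{t,x}$, rotate the flag accordingly, and undo the computation. Accuracy $\eps/(4\ell T)$ per gate costs a further $\eps/4$ in total. There are at most $\ell T$ gates, each of size $\poly(|A|,T,1/\eps)$, and $T=\poly(|A|,1/\eps)$. The algorithm uses at most $mT$ random examples.

\textit{Boolean targets.} If $\kappa\le\eps/2$, run the algorithm with $\eps/2$. Otherwise $2^n\le16(q+m)^2/\eps^2$. Then $O(2^n(n+\ln(1/\eps)))$ random examples reveal the whole truth table with probability at least $1-\eps$, and we prepare genuine examples from it. This completes the proof. \qed

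\section{Proof of Theorem 2}

\textit{From a proof system to an algorithm.} Suppose that $P$ uses $q$ quantum examples and $V$ uses $m$ random examples. Let $A$ be the circuit that simulates their interaction and accepts when $V$ does. It satisfies the hypothesis of Theorem~\ref{T1} with $c=1-\delta$. Let $P'$ be the prover that runs the forger on its own random examples and then runs $P$ on the forged state. This prover is efficient, and $V$ accepts it with probability at least $1-\delta-\eps-\kappa$, where $\kappa$ can be omitted for Boolean targets. By soundness, $V$ accepts and answers incorrectly with probability at most $\delta$. Simulating $(V,P')$ needs only random examples, and gives a correct answer with probability at least $1-2\delta-\eps-\kappa$.

\textit{From a learner to a proof system.} We use Mahadev's theorem \cite{Mahadev}, amplified by sequential repetition. Assume that LWE, with the parameters used there, is hard for polynomial-size quantum circuits with quantum advice. Then every promise problem in BQP has a protocol with an efficient classical verifier and an efficient quantum prover. Yes-instances are accepted except with negligible probability, and no efficient quantum prover gets a no-instance accepted with more than negligible probability.

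Let $\eps$ now denote the accuracy of the learning task, and put $e^*=\alpha\min_{h'\in\mathcal H}\err_\phi(h')$. Let $\mathcal L$ be the quantum learner, run with accuracy $\eps/2$ and failure probability $\delta/5$. The protocol is as follows.
\begin{enumerate}
\item The verifier sends a training sample $S$ for $\mathcal L$ and a validation sample $S'$. The latter is so large that, except with probability $\delta/5$, every hypothesis of the allowed description length has empirical error on $S'$ within $\eps/4$ of its true error. By Hoeffding's inequality and a union bound, polynomial size suffices.
\item The prover runs $\mathcal L(S)$ independently $R=\lceil3\ln(2/\delta)\rceil$ times, and returns an output $h$ of least empirical error.
\item Let $\pi(h)$ be the probability that a new run of $\mathcal L(S)$ has strictly smaller empirical error than $h$. The parties run Mahadev's protocol on the BQP promise problem with yes-instances $\pi(h)\le\frac13$ and no-instances $\pi(h)\ge\frac23$. If it accepts, the verifier outputs $h$.
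\end{enumerate}

\textit{Completeness.} Let $a$ be the least empirical error that a run of $\mathcal L(S)$ strictly beats with probability above $\frac13$, if there is one. The event $\pi(h)>\frac13$ requires that none of the $R$ runs beats $a$. This has probability at most $(2/3)^R\le\delta/2$.

\textit{Soundness.} By Markov's inequality, except with probability $3\delta/5$ over $S$, a run of $\mathcal L(S)$ has error at most $e^*+\eps/2$ with probability at least $\frac23$. Suppose that this holds and that $S'$ is accurate. If $\err_\phi(h)>e^*+\eps$, every such run strictly beats $h$ on $S'$, so $\pi(h)\ge\frac23$. The verifier therefore outputs an incorrect $h$ with probability at most $4\delta/5$ plus a negligible term. \qed

\section{Proof of Theorem 3}

\subsection*{Prediction suffices}

Put $\theta=\eps\tau/10$ and $\zeta=\theta^3$, and let $k$ be the least integer with $2^k\ge27/\zeta^4$. Given queries to a Boolean $h$, the Goldreich--Levin algorithm \cite{GL} runs in time $\poly(n,1/\zeta,\log(1/\delta))$. With probability at least $1-\delta/2$, it returns a list of at most $4/\zeta^2$ strings that contains every $s$ with $|\hat h(s)|\ge\zeta$. The protocol is as follows.
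\begin{enumerate}
\item The prover sends such a list $L$. The verifier rejects if $|L|>4/\zeta^2$.
\item The verifier prepares $R$ independent trials. In each, it draws an example $(x,y)$, a uniform matrix $B\in\mathbb F_2^{n\times k}$ and a uniform $z\in\mathbb F_2^k$. It sends $B$ and $x_0=x+Bz$.
\item For each trial the prover returns a table $H:\mathbb F_2^k\to\{\pm1\}$. The honest table is $H(z')=h(x_0+Bz')$.
\item Call $H$ \emph{flat} if $|\hat H(a)|\le\theta$ for all $a\notin B^{\mathsf T}L$. A trial fails if $H$ is not flat or $H(z)\ne y$. The verifier outputs $L$ if the fraction of failed trials is at most $\tau/2-5\theta/2$, and rejects otherwise.
\end{enumerate}
The pair $(B,x_0)$ is uniform and independent of $z$. Also $\chi_s(x_0+Bz')=\chi_s(x_0)\chi_{B^{\mathsf T}s}(z')$.

\textit{Completeness.} Suppose that the list is correct. Let $h_0=h-\sum_{s\in L}\hat h(s)\chi_s$ and $H_0(z')=h_0(x_0+Bz')$. Then $\hat H(a)=\hat H_0(a)$ for $a\notin B^{\mathsf T}L$. By Parseval's identity, $\sum_s\hat h_0(s)^4\le\zeta^2$ and $|h_0|\le1+\sqrt{|L|}\le3/\zeta$, so that $\E h_0^4\le9/\zeta^2$. We have
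\begin{equation}
\sum_a\hat H_0(a)^4=\E_{z_1,z_2,z_3}\big[H_0(z_1)H_0(z_2)H_0(z_3)H_0(z_1+z_2+z_3)\big].
\end{equation}
Average over $(B,x_0)$. Three distinct points $z_1,z_2,z_3$ have independent uniform images, so their term has mean $\sum_s\hat h_0(s)^4$. The other triples have probability at most $3\cdot2^{-k}$, and by H\"older's inequality their terms have mean at most $\E h_0^4$. Thus $\E\sum_a\hat H_0(a)^4\le2\zeta^2$. By Markov's inequality, $H$ is flat except with probability $2\zeta^2/\theta^4\le\theta$. The trials are independent, and each fails with probability at most $(1-\eps)\tau/2+\theta=\tau/2-4\theta$.

\textit{Soundness.} Fix a list $L$ and a string $s\notin L$ with $|\hat\phi(s)|\ge\tau$. In one trial let $\mu=\E_{z'}[(\phi\chi_s)(x_0+Bz')]$. Its mean is $\hat\phi(s)$, so $\E|\mu|\ge\tau$. Except with probability $|L|2^{-k}\le\theta$, we have $B^{\mathsf T}s\notin B^{\mathsf T}L$. In that case, given $(B,x_0)$, every flat table satisfies
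\begin{equation}
\Pr[H(z)\ne y]=\tfrac12\E|y-H(z)|\ge\tfrac12\big|\E[(y-H(z))\chi_s(x_0+Bz)]\big|\ge\tfrac12(|\mu|-\theta).
\end{equation}
Let $\pi=\max\{0,(|\mu|-\theta)/2\}$ in that case, and $\pi=0$ otherwise. Then $\pi$ depends only on $(B,x_0)$, and $\E\pi\ge\tau/2-\theta$. Given all messages, the trials fail independently, each with probability at least its own $\pi$. So, for any prover, the number of failures stochastically dominates a binomial variable with parameters $R$ and $\tau/2-\theta$.

By the Chernoff bound, $R=O(\tau\log(2/\delta)/\theta^2)=O(\log(2/\delta)/(\eps^2\tau))$ makes both errors at most $\delta/2$. Both parties run in time $\poly(n,1/(\eps\tau),\log(1/\delta))$.

A randomized predictor can play the role of $h$ if the prover stores its answers. They then come from a random function with independent values. By Hoeffding's inequality, the error of this function is within $2^{-n/3}$ of that of the predictor, except with negligible probability.

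\subsection*{Prediction is necessary}

Let the verifier use $m\ge1$ examples, and let $B(u)$ be the probability that it accepts $P(\sigma)$ when they come from $u$. Thus $B(\phi)\ge\frac23$. In this part put $\zeta=\eps\tau/5$. A \emph{score} is a circuit that takes $x$ and fresh copies of $\sigma$ and outputs a random real number $w(x)$. For a score define
\begin{equation}
u(x)=\E\tanh w(x),\qquad\mu(x)=1-\E|\tanh w(x)|,\qquad\mu=\E_x\mu(x),\qquad e=1-\E[\phi(x)\sgn w(x)],
\end{equation}
with $\sgn0=1$. The last expectation includes $x$, and $e/2$ is the error of the predictor $\sgn w$.

\begin{lemma}\label{Lplant}
Assume LPN and fix a polynomial size bound. For all large $n$, all $\sigma$ and all scores within this bound, $\mu\ge\tau+\zeta$ implies $B(u)\le\frac12$.
\end{lemma}

\begin{proof}
Suppose that this fails for infinitely many $n$. We break LPN with $\nu=\eps/25$, using the score and copies of $\sigma$ as advice. Given a challenge point $(x,y)$, compute $w(x)$. With probability $|\tanh w(x)|$ replace the label by $\sgn w(x)$, and otherwise keep it. Run the verifier with $P(\sigma)$ on $m$ points treated in this way. Output $1$ if it rejects, or if some parity in its list agrees with at least $\frac34$ of $n$ further, untreated challenge points.

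If the challenge labels are uniform, the treated points are examples of $u$. The list has polynomial size, so we output $1$ with probability at most $1-B(u)+o(1)\le\frac12+o(1)$.

If the challenge has secret $s$, the treated points are examples of $u_s(x)=u(x)+(1-2\nu)\mu(x)\chi_s(x)$. Then
\begin{equation}
\hat u_s(s)=\hat u(s)+(1-2\nu)\mu\ge\hat u(s)+(1-2\eps/25)(1+\eps/5)\tau\ge\hat u(s)+(1+\eps/10)\tau.
\end{equation}
By Parseval's identity, $|\hat u(s)|\le\eps\tau/20$ for all but polynomially many $s$. For such $s$, Hoeffding's inequality shows that $G\sim u_s$ has $\hat G(s)\ge\tau$ with probability $1-o(1)$. The verifier's examples are within distance $o(1)$ of examples of $G$. So, with probability at least $\frac23-o(1)$, it rejects or lists $s$. If it lists $s$, the final check passes with probability $1-o(1)$. Our advantage is at least $\frac16-o(1)$, contradicting LPN.
\end{proof}

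The lemma uses the verifier's guarantee only for positive coefficients. It therefore also applies to verifiers that merely certify a lower bound on the error of every parity.

Put $\lambda=\min\{\zeta,1/(3m)\}$. The learner starts from $w=0$ and repeats the following at most $\lceil10/\lambda^2\rceil$ times.
\begin{enumerate}
\item Obtain estimates $\tilde e,\tilde\mu$ that are within $\zeta/2$ of $e,\mu$, except with probability $2^{-n}$. If $\tilde e\le\tau+9\zeta/2$, output $\sgn w$ and stop.
\item If $\tilde\mu\le\tau+3\zeta/2$, let $d(x)=\sgn w(x)$, computed from the same run of the score.
\item Otherwise draw and store $m$ examples of $u$ and $m$ examples of $\phi$. Let $d(x)$ be minus the output of the hybrid experiment of Lemma~\ref{Lhyb}, run with these stored examples, fresh coins and a fresh copy of $\sigma$.
\item Replace $w$ by $w-\lambda d$.
\end{enumerate}
The stored examples are classical data, so each round adds only a fixed polynomial to the size of the score. Hence the learner is efficient, and Lemma~\ref{Lplant} applies in every round.

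Suppose that the estimates are accurate. If the learner stops, then $e\le\tau+5\zeta=(1+\eps)\tau$, as required. If it does not, then $e\ge\tau+4\zeta$. In Step 2 we have $\mu\le\tau+2\zeta$, and so
\begin{equation}
\E[(\tanh w(x)-\phi(x))\,d(x)]=e-\mu\ge2\zeta\ge\lambda.
\end{equation}
In Step 3 we have $\mu\ge\tau+\zeta$, and $d(x)$ is independent of $w(x)$ given $x$. Averaging also over the newly stored examples, Lemmas~\ref{Lhyb} and \ref{Lplant} give
\begin{equation}
\E[(\tanh w(x)-\phi(x))\,d(x)]=\frac2m\big(B(\phi)-B(u)\big)\ge\frac1{3m}\ge\lambda.
\end{equation}
By Lemma~\ref{Lpot}, each update lowers the potential $\E\,F_{\phi(x)}(w(x))$ by at least $\lambda^2/2$ in conditional expectation. The potential starts at $0$ and never falls below $-\ln2$. So the expected number of updates before the learner stops or makes an inaccurate estimate is at most $2\ln2/\lambda^2$. By Markov's inequality and a union bound over the estimates, the learner succeeds with probability at least $1-(\ln2)/5-o(1)\ge\frac23$. \qed

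\end{document}
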